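\documentclass[12pt,twoside]{elsarticle}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Conv}{Conv}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\RX}{\mathcal{X}}
\newcommand{\RZ}{\mathcal{Z}}
\newcommand{\Ztimes}{\mathbb{Z}_\ell\rtimes\mathbb{Z}^{\times}_\ell}
\newcommand{\ZZtimes}{(\mathbb{Z}_\ell\times\mathbb{Z}_\ell)\rtimes \mathbb{Z}^{\times}_\ell}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
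\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\begin{frontmatter}
\title{Counterexamples to the orbitope dimension conjecture for Legendre pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Legendre pair $(\uu,\vv)$ of length $\ell$ provides the two circulant cores of a Hadamard matrix of order $2\ell+2$. Kilpatrick and Bulutoglu [arXiv:2301.01839] conjectured that the convex hull of the orbit of $\uu$ under $\Z_\ell$ or $\Ztimes$ always has dimension $\ell-1$, or equivalently, that the cores are never singular. We disprove this conjecture. For an explicit, very large $f$ and a constant $\delta>0$, and for every length $\ell=2^{fn}-1$, we construct a Legendre pair for which this dimension is at most $\ell-1-\delta\ell$. We use two liftings of Legendre pairs along extensions of finite fields of characteristic $2$. They rotate the Fourier coefficients of a pair about perpendicular axes, through angles given by Gauss sums. Using Stickelberger's theorem, we find a sequence of nine liftings after which a Fourier coefficient is exactly zero.
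\end{abstract}
\end{frontmatter}

\section{Introduction}

One route to a Hadamard matrix of order $2\ell+2$ is to border an array of two circulant matrices whose autocorrelations complement each other. Let $\Z_\ell$ be the integers mod $\ell$. For a real vector $\xx$ indexed by $\Z_\ell$, let $\CC_\xx$ be the circulant matrix with first row $\xx^\top$, and let $P_\xx(j)=\sum_{i\in\Z_\ell}\xx(i)\xx(i-j)$. Vectors $\uu,\vv\in\{-1,1\}^\ell$ form a \textit{Legendre pair} (LP) of length $\ell$ if
\begin{equation}\label{eqn:LP}
P_\uu(j)+P_\vv(j)=-2\quad \forall j\in\Z_\ell-\{0\},\qquad \1^\top\uu=\1^\top\vv=-1.
\end{equation}
The first condition forces each of the two sums to be $\pm1$, so the second is only a normalization. The matrices $\CC_\uu$ and $\CC_\vv$ are then the cores of a Hadamard matrix~\cite{Fletcher}. The existence of an LP for every odd $\ell$ is an open problem, and a positive answer would imply the Hadamard conjecture. See Arasu \emph{et al.}~\cite{ABH} for the classical infinite families.

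The group $\Ztimes$ acts on vectors through the maps $i\mapsto bi+a$ of the index set. The group $\ZZtimes$ acts on LPs by shifting $\uu$ and $\vv$ independently and multiplying the indices of both by the same unit. For a finite group $G$ acting linearly, the convex hull $\Conv(G\,\uu)$ of an orbit is called an \textit{orbitope}. Kilpatrick and Bulutoglu~\cite{KB} studied the orbitopes of LPs in order to learn whether the search for LPs can be narrowed by linear equations that respect the symmetry of the problem. They proposed the following conjecture, which says that it cannot.

\begin{conjecture}[Kilpatrick and Bulutoglu~\cite{KB}]\label{conj:KB}
For every LP $(\uu,\vv)$ of length $\ell$, and for $G=\Z_\ell$ or $G=\Ztimes$, both $\Conv(G\,\uu)$ and $\Conv(G\,\vv)$ have dimension $\ell-1$.
\end{conjecture}

An equivalent statement is that $\CC_\uu$ and $\CC_\vv$ are nonsingular. Theorem~1.4 of~\cite{KB} asserts the conjecture for $\ell=p^n$, $pq$, and $pq^2$, where $p,q$ are distinct odd primes. Chen~\cite{Chen} had shown that a $\{0,1\}$ circulant of odd order $\ell$ with $(\ell-1)/2$ ones in each row is nonsingular if $\ell=p^n$ or $\ell=pq$, and can be singular for every other odd $\ell>1$. Chen's singular examples are not required to satisfy any autocorrelation condition.

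In this paper, we show that Conjecture~\ref{conj:KB} is false. Let $\phi$ be Euler's totient function, and put
\begin{gather*}
f=3\,007\,481\,789\,400=2^3\cdot3\cdot5^2\cdot11^2\cdot23\cdot29\cdot173\cdot359,\\
d=3\cdot5\cdot7\cdot347\cdot719\cdot1151\cdot7019,\qquad \delta=\frac{\phi(d)}{2^f-1}.
\end{gather*}
Our main results are as follows.

\begin{theorem}\label{thm:main}
For each $n\in\Z_{\geq1}$, there is an LP $(\uu,\vv)$ of length $\ell=2^{fn}-1$ such that $\CC_\uu$ is singular and
$$
\dim(\Conv(G\,\uu))\leq \ell-1-\delta\ell
$$
for both $G=\Z_\ell$ and $G=\Ztimes$.
\end{theorem}

\begin{corollary}\label{cor:constraints}
Let $\ell=2^{fn}-1$. There are $\delta\ell$ rational linear equations on $\uu$, linearly independent of each other and of $\1^\top\uu=-1$, whose addition to system~(\ref{eqn:LP}) leaves a nonempty solution set that is invariant under $\ZZtimes$.
\end{corollary}

The counterexamples come from two recursive constructions. Let $q\geq4$ be a power of $2$, $K=\F_q$, and $L=\F_{q^n}$. Let $\Tr$ be the trace from $L$ to $K$, and let $\tr_K,\tr_L$ be the traces to $\F_2$. By choosing a primitive element, we index vectors of length $q-1$ by $K^\times$, and we call an LP indexed in this way an \textit{LP over $K$}. For $y\in L$, put
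$$
W(y)=\sum_{x\in L}(-1)^{\tr_L(x^{q+1}+xy)}.
$$

\begin{theorem}\label{thm:lift}
Let $(\uu,\vv)$ be an LP over $K$, extended by $\uu(0)=\vv(0)=1$. Let $k,k'$ be positive integers coprime to $q^n-1$. Each of the following rules, in which $y\in L^\times$ and $c=\Tr(y)$, defines an LP $(\U,\V)$ over $L$.
\begin{itemize}
\item[(i)] (Trace lifting.) Put $\U(y^k)=\uu(c^k)$ and $\V(y^{k'})=\vv(c^{k'})$.
\item[(ii)] (Exchange lifting.) For odd $n$, let $s=(q+1)k$ and put
$$
(\U(y^s),\V(y^s))=
\begin{cases}
(\vv(c^s),\uu(c^s)) & \text{if $c\neq0$ and $W(y/c)<0$,}\\
(\uu(c^s),\vv(c^s)) & \text{otherwise.}
\end{cases}
$$
\end{itemize}
\end{theorem}

Part (i) is the construction of Gordon, Mills, and Welch~\cite{GMW}, applied to each vector of a pair instead of a difference set. The sum $W$ is Gold's~\cite{Gold}. Signings of the hyperplane $\Tr(y)=1$ by quadratic forms also underlie the circulant weighing matrices and relative difference sets of Arasu \emph{et al.}~\cite{ADJP,ADLM}. What appears to be new is the use of such a signing to exchange the two vectors of an LP. The exchange transfers spectral power between the vectors, which the trace lifting cannot do. By combining the two liftings, we transfer all of the power at one frequency from $\uu$ to $\vv$.

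Section~\ref{sec:background} collects the facts that we need about the power spectral density and Gauss sums. Section~\ref{sec:mainresult} contains the proofs of the results above. In Section~\ref{sec:discussion}, we discuss the questions that remain.

\section{Background theory}\label{sec:background}

For a vector $\ww$ indexed by a finite cyclic group and a character $\chi$ of that group, let $\mu_\chi(\ww)=\sum_x\ww(x)\chi(x)$. These Fourier coefficients are the eigenvalues of $\CC_\ww$. We write $1$ for the trivial character. The following theorem is the Fourier transform of system~(\ref{eqn:LP}).

\begin{theorem}[Fletcher \emph{et al.}~\cite{Fletcher}]\label{thm:PSD}
Vectors $\uu,\vv\in\{-1,1\}^\ell$ form an LP if and only if $\mu_1(\uu)=\mu_1(\vv)=-1$ and
$$
|\mu_\chi(\uu)|^2+|\mu_\chi(\vv)|^2=2(\ell+1)\quad\forall\chi\neq1.
$$
\end{theorem}

The next lemma is contained in the results of~\cite{KB}. We include a short proof.

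\begin{lemma}\label{lem:dim}
Let $\uu\in\{-1,1\}^\ell$ satisfy $\1^\top\uu=-1$, and let $N(\uu)=\{\chi:\mu_\chi(\uu)=0\}$. Then $N(\uu)$ is closed under $\chi\mapsto\chi^k$ for $k\in\Z_\ell^\times$, and
$$
\dim(\Conv(G\,\uu))=\ell-1-|N(\uu)|
$$
for $G=\Z_\ell$ and $G=\Ztimes$.
\end{lemma}
\begin{proof}
The first claim holds because $\mu_{\chi^k}(\uu)$ is a Galois conjugate of $\mu_\chi(\uu)$. Let $\yy=\uu+(1/\ell)\1$. The barycenter of $G\,\yy$ is the origin, so the required dimension is that of the complex span of $G\,\yy$. By Fourier inversion, the span of $\Z_\ell\,\yy$ has the basis $\{\overline{\chi}:\chi\neq1,\ \chi\notin N(\uu)\}$. By the first claim, this span is also invariant under $\Z_\ell^\times$.
\end{proof}

Let $K=\F_q$ have characteristic $2$, and let $\chi$ be a character of $K^\times$. Its \textit{Gauss sum} and \textit{normalized Gauss sum} are
$$
\tau(\chi)=\sum_{x\in K^\times}(-1)^{\tr_K(x)}\chi(x),\qquad \gamma(\chi)=\tau(\chi)/\sqrt{q}.
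$$
We have $\tau(1)=-1$. For $\chi\neq1$, we have (see~\cite[Chapter 1]{BEW})
\begin{equation}\label{eqn:Gauss}
|\gamma(\chi)|=1,\qquad \gamma(\overline{\chi})=\gamma(\chi)^{-1},\qquad \gamma(\chi^2)=\gamma(\chi).
\end{equation}
If $\chi$ is a character of $L^\times$ whose restriction $\psi$ to $K^\times$ is nontrivial, we put
$$
E(\chi)=\gamma(\chi)/\gamma(\psi).
$$

Fix a valuation $\nu$ of the field of algebraic numbers with $\nu(2)=1$. Its residue field is an algebraic closure of $\F_2$, and we take all finite fields inside this closure. Let $\omega$ be the Teichm\"uller character, which sends each nonzero residue to the root of unity of odd order that reduces to it. Each character of order $m$ of $\F_q^\times$ is the restriction of $\omega^{-t(q-1)/m}$ for a unique $t\in\Z_m^\times$. We write $\{x\}$ for the fractional part of $x$.

\begin{theorem}[Stickelberger, see {\cite[Section 11.2]{BEW}}]\label{thm:Stick}
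Let $q=2^e$, let $m>1$ divide $q-1$, and let $\chi=\omega^{-t(q-1)/m}$ on $\F_q^\times$, where $t\in\Z_m^\times$. Then
$$
\nu(\gamma(\chi))=\sum_{j=0}^{e-1}\left(\left\{\frac{2^jt}{m}\right\}-\frac12\right).
$$
\end{theorem}

For an odd squarefree $D\geq1$, let $\kappa_D(x)=(x/D)$ be the Jacobi symbol. The conditions $\kappa_D(2)=1$ and $\kappa_D(-1)=-1$ hold together exactly when $D\equiv7\pmod8$. Let $h(-D)$ be the class number of $\Q(\sqrt{-D})$. The following expansion is the one used by Aoki~\cite{Aoki} and Momihara~\cite{Momihara} to study Gauss sums that lie in small fields.

\begin{lemma}\label{lem:expansion}
In Theorem~\ref{thm:Stick}, suppose that $m$ is squarefree and that every character $\kappa$ of $\Z_m^\times$ with $\kappa(2)=1$ is real. Then for each $k\in\Z_m^\times$,
$$
\nu(\gamma(\chi^k))=\sum_{\substack{D\mid m\\ D\equiv7\ (\mathrm{mod}\ 8)}}c(D)\,\kappa_D(k),
$$
where, with $p$ running over primes,
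\begin{equation}\label{eqn:c}
c(D)=-\kappa_D(t)\,\frac{e\,h(-D)}{\phi(m)}\prod_{p\mid (m/D)}(1-\kappa_D(p)).
\end{equation}
\end{lemma}
\begin{proof}
The function $b(x)=\{x/m\}-1/2$ on $\Z_m^\times$ is odd. Hence
$$
b(x)=\frac1{\phi(m)}\sum_{\kappa(-1)=-1}\widehat b(\kappa)\,\overline{\kappa}(x),
\qquad\text{where}\quad
\widehat b(\kappa)=\frac1m\sum_{\substack{0<x<m\\ (x,m)=1}}x\,\kappa(x).
$$
Put $x=2^jtk$ and sum over $0\leq j<e$. Since $2^e\equiv1\pmod m$, the terms with $\kappa(2)\neq1$ sum to zero, and each remaining term is repeated $e$ times. By hypothesis, the remaining characters are the $\kappa_D$ with $D\mid m$ and $D\equiv7\pmod8$. For these,
$$
\widehat b(\kappa_D)=\left(\frac1D\sum_{0<x<D}x\,\kappa_D(x)\right)\prod_{p\mid(m/D)}(1-\kappa_D(p)),
$$
see~\cite[Lemma 3.3]{Momihara}. The first factor is $-h(-D)$ by Dirichlet's class number formula.
\end{proof}

We say that $D\equiv7\pmod8$ is \textit{active} for $m$ if $D\mid m$ and $\kappa_D(p)=-1$ for every prime $p\mid(m/D)$. Only active $D$ contribute in Lemma~\ref{lem:expansion}.

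Let $\zeta_d=e^{2\pi i/d}$. For $k\in\Z_d^\times$, let $\sigma_k$ be the automorphism of $\Q(\zeta_d)$ with $\sigma_k(\zeta_d)=\zeta_d^k$. Let $\mathcal{W}$ be the group of all units $\rho$ of $\Z[\zeta_d,1/2]$ such that $\rho\overline{\rho}=1$ and $\sigma_2(\rho)=\rho$. The \textit{profile} of $\rho\in\mathcal{W}$ is the function $k\mapsto\nu(\sigma_k(\rho))$ on $\Z_d^\times$. The profile of a product is the sum of the profiles.

\begin{lemma}\label{lem:profile}
\begin{itemize}
\item[(i)] An element of $\mathcal{W}$ is determined up to sign by its profile.
\item[(ii)] There are $A,B\in\mathcal{W}$ with profiles $\kappa_7,\kappa_{15}$ and real parts $-3/4$, $1/4$, respectively.
\end{itemize}
\end{lemma}
\begin{proof}
An element with profile $0$ is an algebraic integer whose conjugates all have modulus $1$. By Kronecker's theorem, it is a root of unity, so it equals $\pm\zeta_d^j$ for some $j$. Invariance under $\sigma_2$ gives $\zeta_d^j=1$. This proves (i).

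The roots of $2x^2+3x+2$ are $(-3\pm\sqrt{-7})/4$, and those of $2x^2-x+2$ are $(1\pm\sqrt{-15})/4$. They have modulus $1$ and are units of $\Z[\zeta_d,1/2]$. By the Newton polygon, each polynomial has one root with $\nu=1$ and one with $\nu=-1$. Let $A$ and $B$ be the roots with $\nu=1$. Now (ii) follows from $\sigma_k(\sqrt{-D})=\kappa_D(k)\sqrt{-D}$ for $D=7,15$.
\end{proof}

\section{Main results}\label{sec:mainresult}

We begin with the two liftings.

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:lift}}.
Let $\chi$ be a character of $L^\times$ and let $\psi$ be its restriction to $K^\times$. Put
$$
J(\chi)=\sum_{\Tr(y)=1}\chi(y),\qquad H(\chi)=\sum_{\Tr(y)=0,\ y\neq0}\chi(y).
$$
For a function $\ww$ on $K$, define $T_k\ww$ on $L^\times$ by $(T_k\ww)(y^k)=\ww(\Tr(y)^k)$. Each $y$ with $\Tr(y)=c\neq0$ is uniquely $cy'$ with $\Tr(y')=1$. Therefore,
\begin{equation}\label{eqn:T}
\mu_\chi(T_k\ww)=J(\chi^k)\,\mu_\psi(\ww)+H(\chi^k)\,\ww(0),
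\end{equation}
where $\mu_\psi(\ww)$ is a sum over $K^\times$ only. The case $k=1$, $\ww=(-1)^{\tr_K}$ reads
\begin{equation}\label{eqn:JH}
\tau(\chi)=J(\chi)\tau(\psi)+H(\chi).
\end{equation}
If $\psi=1$, then equations~(\ref{eqn:T}) and~(\ref{eqn:JH}) give
\begin{equation}\label{eqn:trivialcase}
\mu_\chi(T_k\uu)=\mu_\chi(T_k\vv)=-J(\chi^k)+H(\chi^k)=\tau(\chi^k).
\end{equation}
This number is $-1$ if $\chi=1$, and has squared modulus $q^n$ otherwise, as Theorem~\ref{thm:PSD} requires. If $\psi\neq1$, then $H(\chi)=0$, because the set $\{y\neq0:\Tr(y)=0\}$ is a union of cosets of $K^\times$. Hence $J(\chi)=q^{(n-1)/2}E(\chi)$. The pair $(\U,\V)=(T_k\uu,T_{k'}\vv)$ then satisfies
\begin{equation}\label{eqn:tracelift}
\mu_\chi(\U)=q^{\frac{n-1}2}E(\chi^k)\mu_\psi(\uu),\qquad
\mu_\chi(\V)=q^{\frac{n-1}2}E(\chi^{k'})\mu_\psi(\vv).
\end{equation}
So $|\mu_\chi(\U)|^2+|\mu_\chi(\V)|^2=2q^n$, and (i) follows from Theorem~\ref{thm:PSD}.

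To prove (ii), let $n$ be odd. Since $q^n-1\equiv-2\pmod{q+1}$, both $q+1$ and $s$ are coprime to $q^n-1$. We have
$$
W(y)^2=\sum_{z\in L}(-1)^{\tr_L(z^{q+1}+zy)}\sum_{x\in L}(-1)^{\tr_L(x^q(z+z^{q^2}))}.
$$
The inner sum vanishes unless $z\in L\cap\F_{q^2}=K$. For $z\in K$, we have $\tr_L(z^{q+1}+zy)=\tr_K(z(1+\Tr(y)))$. Hence $W(y)=0$ if $\Tr(y)\neq1$, and
$$
W(y)=q^{\frac{n+1}2}\varepsilon(y)\quad\text{with }\varepsilon(y)\in\{-1,1\}\qquad\text{if }\Tr(y)=1.
$$
Let $J'(\chi)=\sum_{\Tr(y)=1}\varepsilon(y)\chi(y)$. For $\chi\neq1$, summing over $y$ first gives
$$
\sum_{y\neq0}W(y)\chi^s(y)=\tau(\chi^s)\sum_{x\neq0}(-1)^{\tr_L(x^{q+1})}\,\overline{\chi}^{\,k}(x^{q+1})=\tau(\chi^s)\tau(\overline{\chi}^{\,k}).
$$
By equation~(\ref{eqn:Gauss}), $J'(\chi^s)=q^{(n-1)/2}\lambda$, where $\lambda=\gamma(\chi^s)/\gamma(\chi^k)$ has modulus $1$.

The pair in (ii) satisfies $\U+\V=T_s(\uu+\vv)$. Moreover, $(\U-\V)(y^s)$ equals $\varepsilon(y/c)(\uu-\vv)(c^s)$ if $c\neq0$, and equals $0$ if $c=0$. Therefore,
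$$
\mu_\chi(\U-\V)=J'(\chi^s)\,\mu_\psi(\uu-\vv).
$$
If $\psi=1$, the right side is $0$, so $\mu_\chi(\U)=\mu_\chi(\V)=\tau(\chi^s)$ by equation~(\ref{eqn:trivialcase}). If $\psi\neq1$, then $\gamma(\psi^s)=\gamma(\psi^{2k})=\gamma(\psi^k)$, so $E(\chi^s)=\lambda E(\chi^k)$. Thus,
\begin{equation}\label{eqn:exchangelift}
\begin{split}
\mu_\chi(\U+\V)&=q^{\frac{n-1}2}\lambda\,E(\chi^k)\,\mu_\psi(\uu+\vv),\\
\mu_\chi(\U-\V)&=q^{\frac{n-1}2}\lambda\,\mu_\psi(\uu-\vv).
\end{split}
\end{equation}
The parallelogram law gives $|\mu_\chi(\U)|^2+|\mu_\chi(\V)|^2=2q^n$, and (ii) follows from Theorem~\ref{thm:PSD}. \qed

\medskip
We use the Hopf map to follow one frequency through a sequence of liftings. The \textit{spectral point} of an LP $(\uu,\vv)$ over $\F_q$ at a character $\psi\neq1$ is the point $(X,Y,Z)\in\R^3$ given by
$$
X+iY=\frac{\mu_\psi(\uu)\overline{\mu_\psi(\vv)}}{q},\qquad
Z=\frac{|\mu_\psi(\uu)|^2-|\mu_\psi(\vv)|^2}{2q}.
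$$
It lies on the unit sphere. It equals $(0,0,\pm1)$ exactly when one of $\mu_\psi(\uu)$, $\mu_\psi(\vv)$ is zero. For $\rho\in\C$ with $|\rho|=1$, let $\RZ(\rho)$ be the rotation that fixes $Z$ and multiplies $X+iY$ by $\rho$. Let $\RX(\rho)$ be the rotation that fixes $X$ and multiplies $Z-iY$ by $\rho$.

\begin{lemma}\label{lem:rotation}
In Theorem~\ref{thm:lift}, let $\chi$ be a character of $L^\times$ with restriction $\psi\neq1$, and let $\pp$ be the spectral point of $(\uu,\vv)$ at $\psi$. Then the spectral point of $(\U,\V)$ at $\chi$ is $\RZ(E(\chi^k)/E(\chi^{k'}))\,\pp$ for the trace lifting, and $\RX(E(\chi^k))\,\pp$ for the exchange lifting.
\end{lemma}
\begin{proof}
The first claim follows from equation~(\ref{eqn:tracelift}). The second follows from equation~(\ref{eqn:exchangelift}), since
\begin{equation*}
Z-iY=\frac{\mu_\psi(\uu+\vv)\overline{\mu_\psi(\uu-\vv)}}{2q},\qquad
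X=\frac{|\mu_\psi(\uu+\vv)|^2-|\mu_\psi(\uu-\vv)|^2}{4q}.\qedhere
\end{equation*}
\end{proof}

The next lemma gives a path from the equator to a pole that uses only elements of $\mathcal{W}$. The identities in its proof are instances of Napier's rules for a right-angled spherical pentagon.

\begin{lemma}\label{lem:pentagon}
Let $A,B$ be as in Lemma~\ref{lem:profile}. Then
$$
\RX(A^{-2}B^{-2})\,\RZ(A^{-2}B^{2})\,\RX(AB)\,\RZ(A)\,(1,0,0)=(0,0,-1).
$$
\end{lemma}
\begin{proof}
Write $A=e^{ia}$, $B=e^{ib}$, $\alpha=a+b$, and $\beta=a-b$. From $\cos a=-3/4$ and $\cos b=1/4$, we get $\cos2a=1/8$ and $\cos2b=-7/8$. Hence,
$$
\sin\alpha\sin\beta=-\tfrac12,\qquad \cos\alpha\cos\beta=-\tfrac38,\qquad \sin a=2(\sin\alpha+\sin\beta).
$$
It follows that $\sin a\sin\alpha=2\sin^2\alpha-1=-\cos2\alpha$, and likewise $\sin a\sin\beta=-\cos2\beta$. Also,
\begin{align*}
\sin2\alpha\sin2\beta&=\tfrac34=-\cos a,\\
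\sin2\alpha\cos2\beta&=-2\sin\alpha\cos\alpha\sin a\sin\beta=\sin a\cos\alpha.
\end{align*}
The rotation $\RZ(A)$ sends $(1,0,0)$ to $(\cos a,\sin a,0)$. Then $\RX(e^{i\alpha})$ sends this point to
$$
(\cos a,\ \sin a\cos\alpha,\ \sin a\sin\alpha)=(-\sin2\alpha\sin2\beta,\ \sin2\alpha\cos2\beta,\ -\cos2\alpha).
$$
Here $X+iY=ie^{2i\beta}\sin2\alpha$, so $\RZ(e^{-2i\beta})$ gives $(0,\sin2\alpha,-\cos2\alpha)$. Now $Z-iY=-e^{2i\alpha}$, so $\RX(e^{-2i\alpha})$ gives $(0,0,-1)$.
\end{proof}

It remains to realize these rotations by Gauss sums in a single tower of fields. Let
$$
p_1=1151,\qquad p_2=7019,\qquad p_3=719,\qquad p_4=347.
$$
These are primes, and $d=105\,p_1p_2p_3p_4$. Modulo $8$ they are $7,3,7,3$, respectively. Start with $f_0=3$ and $d_0=7$. For $i=1,\dots,9$, put $f_i=n_if_{i-1}$ and $d_i=r_id_{i-1}$, where $n_i$ and $r_i$ are given below. The last row records whether step $i$ will be a trace lifting (T) or an exchange lifting (E).
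\begin{equation}\label{eqn:tower}
\begin{array}{c|ccccccccc}
i&1&2&3&4&5&6&7&8&9\\ \hline
n_i&4&5&5&23&11&11\cdot29&359&2&173\\
r_i&3&1&5&p_1&1&p_2&p_3&1&p_4\\
\text{lifting}&\mathrm{T}&\mathrm{E}&\mathrm{E}&\mathrm{T}&\mathrm{E}&\mathrm{E}&\mathrm{T}&\mathrm{T}&\mathrm{E}
\end{array}
\end{equation}
Then $f_9=f$ and $d_9=d$. Each $n_i$ is coprime to $d_{i-1}$, and $n_i$ is odd at each exchange lifting. Put $q_i=2^{f_i}$ and $N_i=(q_i-1)/(q_{i-1}-1)$.

\begin{lemma}\label{lem:orders}
We have $d_i\mid q_i-1$ for $0\leq i\leq9$, and $r_i\mid N_i$ for $1\leq i\leq 9$. Every character $\kappa$ of $\Z_{d_i}^\times$ with $\kappa(2)=1$ is real.
\end{lemma}
\begin{proof}
The orders of $2$ modulo $3,5,7$ are $2,4,3$. Its orders modulo $p_1,p_2,p_3,p_4$ are
$$
575=5^2\cdot23,\qquad 7018=2\cdot11^2\cdot29,\qquad 359,\qquad 346=2\cdot173.
$$
Indeed, $2$ is a square modulo $p_1,p_3$ and a nonsquare modulo $p_2,p_4$, the numbers $359$ and $173$ are prime, and
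$$
2^{25}\equiv480,\ \ 2^{115}\equiv334\pmod{p_1},\qquad
2^{242}\equiv6253,\ \ 2^{638}\equiv3100\pmod{p_2}.
$$
Comparing these orders with $f_i$ gives $d_i\mid q_i-1$. It also shows that $r_i\nmid q_{i-1}-1$, and hence $r_i\mid N_i$, for $i=1,4,6,7,9$. For $i=3$, we have $q_2\equiv1\pmod 5$, so $N_3\equiv n_3\equiv0\pmod5$.

It suffices to prove the last claim for $d_9=d$. The odd parts of the numbers $p-1$ for primes $p\mid d$ are pairwise coprime, and each divides the order of $2$ modulo $d$. So the subgroup generated by $2$ contains every element of odd order of $\Z_d^\times$, and $\kappa$ has $2$-power order. All primes dividing $d$ other than $5$ are $3$ mod $4$, so the components of $\kappa$ at these primes are real. The component at $5$ then takes a real value at the generator $2$ of $\Z_5^\times$, so it is real too.
\end{proof}

Thus Lemma~\ref{lem:expansion} applies at every level of the tower. The primes $p_j$ were chosen so that only the following four moduli contribute:
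$$
D_1=7,\qquad D_2=15,\qquad D_3=105\,p_1,\qquad D_4=5\,p_1p_2p_3.
$$

\begin{lemma}\label{lem:active}
The active numbers for $d_i$ are as follows.
$$
\begin{array}{c|c|c|c|c}
i=0,1,2&i=3&i=4,5,6&i=7,8&i=9\\ \hline
D_1&D_1,D_2&D_1,D_2,D_3&D_1,D_2,D_3,D_4&D_3,D_4
\end{array}
$$
Moreover,
$$
\kappa_{D_1}(29)=1,\qquad \kappa_{D_2}(29)=\kappa_{D_3}(29)=-1,\qquad \kappa_{D_3}(173)=\kappa_{D_4}(173)=-1.
$$
\end{lemma}
\begin{proof}
The entry in row $p$ and column $p'$ below is the sign of the Legendre symbol $(p/p')$.
$$
\begin{array}{c|ccccccc}
&3&5&7&p_1&p_2&p_3&p_4\\ \hline
3&&-&-&+&+&+&+\\
5&-&&-&+&+&+&-\\
7&+&-&&+&+&+&-\\
p_1&-&+&-&&+&+&+\\
p_2&-&+&-&-&&+&-\\
p_3&-&+&-&-&-&&+\\
p_4&-&-&+&-&+&-&
\end{array}
$$
The entries follow from quadratic reciprocity and the following residues. The primes $p_1,\dots,p_4$ are $2,2,2,2$ mod $3$, are $1,4,4,2$ mod $5$, and are $3,5,5,4$ mod $7$. Modulo $p_1$, we have $p_2\equiv113$, and $(113/p_1)=(21/113)=-1$. Modulo $p_3$, we have $p_1\equiv3\cdot12^2$ and $p_2\equiv-19\cdot3^2$, and $(-19/p_3)=(16/19)=1$. Modulo $p_4$, we have $p_1\equiv88^2$, $p_2\equiv-105^2$, and $p_3\equiv5^2$.

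The only divisors of $105$ that are $7$ mod $8$ are $7$ and $15$, and the table settles the cases $i\leq3$. Let $i\geq4$ and let $D$ be active for $d_i$. Write $D=D'T$ with $D'\mid105$ and $T\mid p_1p_2p_3p_4$.

Suppose first that $p_4\nmid T$. Then $\kappa_T(3)=\kappa_T(5)=\kappa_T(7)=1$. The cases $D'=1,3,21,35$ are excluded, since $\kappa_D(p)=1$ for $p=3,7,5,3$, respectively. So $D'\in\{5,7,15,105\}$. Together with $D\equiv7\pmod8$, this leaves $D_1,\dots,D_4$ and
$$
5p_2,\qquad 105p_3,\qquad 7p_1p_3,\qquad 15p_1p_3.
$$
For these last four, $\kappa_D(p)=1$ with $p=p_1,p_1,p_2,p_2$, respectively. In each case $p\mid d_i$, because the $p_j$ enter the tower in the order of their indices. So these four are not active.

Suppose next that $p_4\mid T$, so that $i=9$. Then $\kappa_T(3)=1$ and $\kappa_T(5)=\kappa_T(7)=-1$. The cases $D'=1,3,5,7,15,35$ are excluded by $p=3,5,7,5,7,3$, respectively. So $D'\in\{21,105\}$, and $T\equiv3\pmod4$. Hence $T$ is one of
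$$
p_4,\qquad p_1p_2p_4,\qquad p_1p_3p_4,\qquad p_2p_3p_4.
$$
These are excluded by $p=p_1,p_3,p_2,p_1$, respectively.

Finally, the table gives $\kappa_{D_j}(p)=-1$ for each $j$ and each prime $p\mid(d/D_j)$, except that $\kappa_{D_1}(p_4)=\kappa_{D_2}(p_4)=1$. This proves the first claim.

The symbols $(29/p)$ for $p=3,5,7,p_1$ are $-1,1,1,1$, since $p_1\equiv7^2\pmod{29}$. The symbols $(173/p)$ for $p=3,5,7,p_1,p_2,p_3$ are $-1,-1,-1,1,-1,-1$, since $p_1\equiv74^2$, $p_2\equiv11\cdot3^2$, and $p_3\equiv3^3\pmod{173}$. This proves the second claim.
\end{proof}

Fix a character $\chi_9$ of order $d$ of $\F_{q_9}^\times$, and let $\chi_i$ be its restriction to $\F_{q_i}^\times$. If $\chi_i=\omega^{-t_i(q_i-1)/d_i}$ with $t_i\in\Z_{d_i}^\times$, then $\chi_{i-1}=\omega^{-t_{i-1}(q_{i-1}-1)/d_{i-1}}$, where
\begin{equation}\label{eqn:t}
t_{i-1}\equiv t_i\,\frac{N_i}{r_i}\equiv t_i\,n_i\,r_i^{-1}\pmod{d_{i-1}}.
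\end{equation}
Here we used $r_i\mid N_i$ and $N_i\equiv n_i\pmod{q_{i-1}-1}$. The right side is a unit modulo $d_{i-1}$. So by downward induction, $\chi_i$ has order $d_i$ for every $i$.

For $i\geq2$, put $E_i=\gamma(\chi_i)/\gamma(\chi_{i-1})$. Since $f_i$ and $f_{i-1}$ are even, equation~(\ref{eqn:Gauss}) shows that $E_i\in\mathcal{W}$, and we have $\sigma_k(E_i)=E(\chi_i^k)$. Similarly, $\gamma(\chi_0)^2\in\mathcal{W}$. We abbreviate a profile $\sum_{j=1}^4x_j\kappa_{D_j}$ by $(x_1,x_2,x_3,x_4)$.

\begin{lemma}\label{lem:steps}
There are rational numbers $\eta,\eta',\eta''$ such that, up to the signs of the individual coordinates, we have the following profiles.
$$
\begin{array}{c|c@{\qquad\qquad}c|c}
E_2&(12,0,0,0)&E_6&(12,12,\eta,0)\\
E_3&(15,25,0,0)&E_8&(1,1,\eta',\eta'')\\
E_5&(10,12,\eta,0)&E_9&(2,2,0,0)
\end{array}
$$
For each of these $E_i$, every choice of signs is attained by $E(\chi_i^k)$ for some positive integer $k$ coprime to $q_i-1$. The profile of $\gamma(\chi_0)^2$ is $(\pm1,0,0,0)$.
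\end{lemma}
\begin{proof}
Let $c_i(D)$ be the coefficient~(\ref{eqn:c}) for $\chi_i$, with $c_i(D)=0$ if $D$ is not active for $d_i$. By Lemmas~\ref{lem:expansion} and~\ref{lem:active}, the profile of $E_i$ has coordinates $c_i(D_j)-c_{i-1}(D_j)$. If $D$ is active for both $d_{i-1}$ and $d_i$, then equations~(\ref{eqn:c}) and~(\ref{eqn:t}) give
\begin{equation}\label{eqn:recursion}
\frac{c_i(D)}{c_{i-1}(D)}=
\begin{cases}
\kappa_D(n_i)\,n_i & \text{if } r_i=1,\\[2pt]
-\kappa_D(n_i)\,\dfrac{2n_i}{r_i-1} & \text{if $r_i$ is prime.}
\end{cases}
\end{equation}
We also use $h(-7)=1$ and $h(-15)=2$.

\emph{Levels $0$ to $3$.} Equation~(\ref{eqn:c}) gives $|c_0(7)|=1/2$, which proves the last claim. It also gives $|c_1(7)|=2$ and $|c_3(15)|=300\cdot2\cdot2/48=25$. Since $\kappa_7(5)=-1$, equation~(\ref{eqn:recursion}) gives
$$
(c_1(7),c_2(7),c_3(7))=\pm(2,-10,-25).
$$
This yields the entries for $E_2$ and $E_3$.

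\emph{Levels $4$ to $6$.} Since $2n_4/(p_1-1)=1/25$, we have $|c_4(7)|=|c_4(15)|=1$. Since $2n_6/(p_2-1)=1/11$, for $D\in\{D_1,D_2,D_3\}$ we have
$$
c_5(D)=11\,\kappa_D(11)\,c_4(D),\qquad c_6(D)=-\kappa_D(29)\,c_4(D).
$$
By $\kappa_7(11)=1$, $\kappa_{15}(11)=-1$, and Lemma~\ref{lem:active},
\begin{align*}
(c_4(7),c_5(7),c_6(7))&=\pm(1,11,-1),\\
(c_4(15),c_5(15),c_6(15))&=\pm(1,-11,1),
\end{align*}
and $c_6(D_3)=c_4(D_3)$. This yields the entries for $E_5$ and $E_6$, with $\eta=c_5(D_3)-c_4(D_3)$.

\emph{Levels $7$ to $9$.} Since $2n_7=p_3-1$, we have $|c_7(7)|=|c_7(15)|=1$. Since $\kappa_{D_j}(2)=1$, we have $c_8(D_j)=2c_7(D_j)$ for every $j$. This yields the entry for $E_8$. By Lemma~\ref{lem:active}, $c_9(7)=c_9(15)=0$. For $j=3,4$, we have $c_9(D_j)=c_8(D_j)$, because $2n_9=p_4-1$ and $\kappa_{D_j}(173)=-1$. This yields the entry for $E_9$.

Applying $\sigma_k$ multiplies the $j$th coordinate of a profile by $\kappa_{D_j}(k)$. Each $D_j$ has a prime factor that divides none of $D_1,\dots,D_{j-1}$. So the four signs $\kappa_{D_j}(k)$ can be prescribed by the Chinese remainder theorem. Finally, each class in $\Z_d^\times$ contains a positive integer coprime to $q_9-1$, and hence to $q_i-1$.
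\end{proof}

We can now construct the counterexamples.

\medskip\noindent
{\bf Proof of Theorem~\ref{thm:main}}.
Lemma~\ref{lem:profile} identifies an element of $\mathcal{W}$ only up to sign, so we first show that signs do no harm. For $\pp,\pp'\in\R^3$, write $\pp\sim\pp'$ if $\pp=\mathbf{S}\pp'$ for a diagonal matrix $\mathbf{S}$ with diagonal entries $\pm1$. Conjugation by $\mathbf{S}$ sends $\RX(\rho)$ to $\RX(\rho^{e})$ for some $e\in\{-1,1\}$, and $\RX(-1)$ is itself such a diagonal matrix. Hence, if $\pp\sim\pp'$, then there is an $e\in\{-1,1\}$ for which
\begin{equation}\label{eqn:signs}
\RX(\pm\rho^{e})\,\pp\sim\RX(\rho)\,\pp'
\end{equation}
holds with both signs. The same is true of $\RZ$.

On $\F_8^\times$, let $\uu_0(x)=(-1)^{\tr_{\F_8}(x)}$ and $\vv_0(x)=\uu_0(x^{-1})$. Their Fourier coefficients at $\chi$ are $\tau(\chi)$ and $\tau(\overline{\chi})$, so $(\uu_0,\vv_0)$ is an LP. For $i=1,\dots,9$, we obtain an LP $(\uu_i,\vv_i)$ over $\F_{q_i}$ from $(\uu_{i-1},\vv_{i-1})$ by the lifting named in table~(\ref{eqn:tower}), with the exponents specified below. Let $\pp_i$ be its spectral point at $\chi_i$. In steps $1$, $4$, and $7$ we take $k=k'=1$. By Lemma~\ref{lem:rotation}, these three steps leave the spectral point unchanged.

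The point $\pp_0$ has $X+iY=\gamma(\chi_0)^2$ and $Z=0$. By Lemmas~\ref{lem:profile} and~\ref{lem:steps}, $\gamma(\chi_0)^2=\pm A^{\pm1}$. Therefore,
$$
\pp_1=\pp_0\sim\RZ(A)(1,0,0).
$$

Steps $2$, $3$, $5$, and $6$ are exchange liftings. So $\pp_6=\RX(\rho)\,\pp_1$, where $\rho$ is the product of the four numbers $E(\chi_i^k)$ used in them. For either $e\in\{-1,1\}$, Lemma~\ref{lem:steps} allows us to choose the four exponents so that these numbers have the profiles
$$
e(-12,0,0,0),\quad e(15,25,0,0),\quad e(10,-12,\eta,0),\quad e(-12,-12,-\eta,0).
$$
Their sum is $e(1,1,0,0)$, so $\rho=\pm(AB)^e$ by Lemma~\ref{lem:profile}. With $e$ as in~(\ref{eqn:signs}), we get
$$
\pp_7=\pp_6\sim\RX(AB)\,\RZ(A)(1,0,0).
$$

Step $8$ is a trace lifting. For either $e\in\{-1,1\}$, we can choose $k,k'$ so that $E(\chi_8^k)$ has the profile $(-e,e,\eta',\eta'')$ and $E(\chi_8^{k'})$ has the profile $(e,-e,\eta',\eta'')$. Their quotient is then $\pm(A^{-2}B^2)^e$. For a suitable $e$, we get
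$$
\pp_8\sim\RZ(A^{-2}B^2)\,\RX(AB)\,\RZ(A)(1,0,0).
$$

Step $9$ is an exchange lifting. For either $e\in\{-1,1\}$, we can choose $k$ so that $E(\chi_9^k)$ has the profile $e(-2,-2,0,0)$, and so equals $\pm(A^{-2}B^{-2})^e$. For a suitable $e$, Lemma~\ref{lem:pentagon} gives
$$
\pp_9\sim\RX(A^{-2}B^{-2})\,\RZ(A^{-2}B^2)\,\RX(AB)\,\RZ(A)(1,0,0)=(0,0,-1).
$$
After interchanging $\uu_9$ and $\vv_9$ if necessary, we have $\mu_{\chi_9}(\uu_9)=0$. By Lemma~\ref{lem:dim}, $\mu_\psi(\uu_9)=0$ for all $\phi(d)$ characters $\psi$ of order $d$.

Now let $n\geq1$ and $\ell=2^{fn}-1$. Let $(\uu,\vv)$ be the trace lifting of $(\uu_9,\vv_9)$ to $\F_{2^{fn}}$ with $k=k'=1$. Let $\Omega$ be the set of characters of $\F_{2^{fn}}^\times$ whose restriction to $\F_{2^f}^\times$ has order $d$. Each character of $\F_{2^f}^\times$ has $\ell/(2^f-1)$ extensions, so $|\Omega|=\delta\ell$. By equation~(\ref{eqn:tracelift}), $\Omega\subseteq N(\uu)$. Hence $\CC_\uu$ is singular, and the bound on the dimension follows from Lemma~\ref{lem:dim}. \qed

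\medskip\noindent
{\bf Proof of Corollary~\ref{cor:constraints}}.
Impose the equations $\mu_\chi(\uu)=0$ for $\chi\in\Omega$. Distinct characters are linearly independent, and $1\notin\Omega$. Since $\Omega$ is closed under Galois conjugation, these equations are equivalent to $|\Omega|=\delta\ell$ rational equations with the required independence. A shift multiplies each $\mu_\chi(\uu)$ by a root of unity, and $\Z_\ell^\times$ permutes $\Omega$. So the solution set is invariant under $\ZZtimes$. It contains the LP constructed above. \qed

\section{Discussion}\label{sec:discussion}

We have shown that the orbitope of a vector in an LP can have dimension less than $\ell-1$, and that the deficit can grow linearly in $\ell$ along an infinite sequence of lengths. At these lengths, the LP problem stays feasible after further linear equations with $\ZZtimes$ symmetry are imposed. Any valid form of Conjecture~\ref{conj:KB} therefore needs an additional hypothesis, such as the restrictions on $\ell$ in~\cite{KB}. Our liftings give no new lengths, since Singer difference sets already provide an LP of every length $2^m-1$ with $m\geq2$.

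The size of $f$ comes from the method. Lemma~\ref{lem:pentagon} involves only the field $\Q(\sqrt{-7},\sqrt{-15})$, but it calls for small powers of $A$ and $B$, whereas the valuations of Gauss sums of fixed order grow with the degree of the field. The primes $p_1,\dots,p_4$ offset this growth, and the extra terms that they introduce cancel. We make no claim that $f$ is minimal, and the least length of a counterexample remains unknown.

Two further questions are left open. The first is whether $\CC_\uu$ and $\CC_\vv$ can be singular at the same time. The second concerns the largest possible deficit. At each $\chi\in N(\uu)$ we have $|\mu_\chi(\vv)|^2=2(\ell+1)$, while $\sum_{\chi\neq1}|\mu_\chi(\vv)|^2=\ell^2-1$. Hence $|N(\uu)|\leq(\ell-1)/2$, and the supremum of $|N(\uu)|/\ell$ over all LPs lies between $\delta$ and $1/2$.

\begin{thebibliography}{99}

\bibitem{Aoki}
N.~Aoki, On multi-quadratic Gauss sums, \emph{Comment. Math. Univ. St. Pauli} 59 (2010), 97--117.

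\bibitem{ABH}
K.~T. Arasu, D.~A. Bulutoglu, and J.~R. Hollon, Legendre $G$-array pairs and the theoretical unification of several $G$-array families, \emph{J. Combin. Des.} 28 (2020), 814--841.

\bibitem{ADJP}
K.~T. Arasu, J.~F. Dillon, D.~Jungnickel, and A.~Pott, The solution of the Waterloo problem, \emph{J. Combin. Theory Ser. A} 71 (1995), 316--331.

\bibitem{ADLM}
K.~T. Arasu, J.~F. Dillon, K.~H. Leung, and S.~L. Ma, Cyclic relative difference sets with classical parameters, \emph{J. Combin. Theory Ser. A} 94 (2001), 118--126.

\bibitem{BEW}
B.~C. Berndt, R.~J. Evans, and K.~S. Williams, \emph{Gauss and Jacobi Sums}, Wiley, New York, 1998.

\bibitem{Chen}
Z.~Chen, On nonsingularity of circulant matrices, arXiv:1810.09893.

\bibitem{Fletcher}
R.~J. Fletcher, M.~Gysin, and J.~Seberry, Application of the discrete Fourier transform to the search for generalised Legendre pairs and Hadamard matrices, \emph{Australas. J. Combin.} 23 (2001), 75--86.

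\bibitem{Gold}
R.~Gold, Maximal recursive sequences with 3-valued recursive cross-correlation functions, \emph{IEEE Trans. Inform. Theory} 14 (1968), 154--156.

\bibitem{GMW}
B.~Gordon, W.~H. Mills, and L.~R. Welch, Some new difference sets, \emph{Canad. J. Math.} 14 (1962), 614--625.

\bibitem{KB}
K.~N. Kilpatrick and D.~A. Bulutoglu, The dimension of an orbitope based on a solution to the Legendre pair problem, arXiv:2301.01839.

\bibitem{Momihara}
K.~Momihara, Powers of Gauss sums in quadratic fields, arXiv:2011.14528.

\end{thebibliography}

\end{document}
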